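# The Price of Convexity in Sparse Linear Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear predictor with low $\ell_1$-norm can be sparsified after it is learned. We ask whether some convex regularizer makes the learned predictor sparse by itself, for every distribution over $n$ bounded features. Let the loss be a non-negative convex function of the residual with a finite, non-zero modulus of smoothness $\rho$, and measure excess loss against predictors of $\ell_1$-norm at most $B$. For large $n$ and $\log^6 n\le S\le n^{1/4}$, the best $S$-sparse predictor has worst-case excess loss $\Theta(\rho(B/\sqrt S))$. We show that in this range the best achievable by convex regularization is $\Theta(\rho(B/\sqrt S)\log n)$, with constants that do not depend on the loss. The lower bound covers every convex regularizer chosen independently of the data, even a random one whose parameter is tuned in hindsight. The upper bound is attained, without tuning, by a penalty on a randomly weighted $\ell_1$-norm.

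## 1 Introduction

The usual way to obtain a predictor with few features is to add a convex penalty to the loss. Shalev-Shwartz and Srebro [17] asked what this guarantees when the features are bounded but otherwise arbitrary. For Lipschitz losses they showed that a predictor of $\ell_1$-norm $B$ can be replaced by an $S$-sparse one at a cost of $O(B/\sqrt S)$ in loss, and that this is tight. Their sparse predictor comes from a separate sampling step. They also gave an example in which the largest coefficients of the $\ell_1$-regularized solution, and the first features on its regularization path, are poor choices.

Their example could be blamed on the $\ell_1$-norm or on convexity itself. There are many other convex penalties, and they need not be separable, symmetric or deterministic. Does any of them produce a minimizer that is as good as the sampled predictor?

We determine the best guarantee available to any convex regularizer that does not depend on the data. Suppose the loss is a non-negative convex function of the residual, with finite, non-zero modulus of smoothness $\rho$. For large $n$ and $\log^6 n\le S\le n^{1/4}$, the worst-case excess losses have the following orders.

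| Loss | Best $S$-sparse predictor | Best convex regularizer |
|---|---|---|
| absolute | $B/\sqrt S$ | $(B/\sqrt S)\log n$ |
| squared | $B^2/S$ | $(B^2/S)\log n$ |
| general | $\rho(B/\sqrt S)$ | $\rho(B/\sqrt S)\log n$ |

Convexity thus costs the same factor for every such loss, and no convex regularizer of this kind matches the dimension-free guarantee of [17].

The lower bound (Theorem 2) applies to entire regularization paths. It uses only the fact that the sublevel sets of a regularizer are convex and nested. The upper bound (Theorem 1) gives each coordinate of the $\ell_1$-norm a random weight in $[1,2]$. It also covers classification losses such as the hinge-loss, and needs only $S\ge C\log\log n$. Finally, we show that an untuned regularizer has to be random. For a deterministic one, the solution on some distribution either uses more than $n/2$ features or has excess loss $\Omega(\rho(B))$, the order guaranteed by a single feature (Theorem 4).

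**Related work** Sparsification by sampling goes back to Maurey [16]. Greedy constructions with similar rates appear in [2, 13, 18], and Donahue et al. [8] relate such rates to moduli of smoothness. These works construct a sparse approximate minimizer. Our concern is the exact minimizer of a convex problem.

Sharp bounds on the support of the Lasso [4, 6, 10] rely on sparse eigenvalue or restricted isometry conditions, and we make no such assumption. Random penalty weights were proposed by Meinshausen and Bühlmann [14]. They aggregate many random fits and prove selection consistency under a sparse eigenvalue condition. We analyze a single fit, with a different law for the weights.

Lower bounds for classes of regularizers are known for statistical prediction error, both for coordinate-separable penalties [20] and for convex ones [3]. Traonmilin et al. [19] study which convex regularizer is best for exact recovery. These results do not address the number of features needed to compete with an $\ell_1$-ball.

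Our upper bound borrows several ideas. Exponential shifts are used to make near-ties rare in [11, 15]. The Gaussian change of measure comes from PAC-Bayesian margin bounds [12], and centering it using part of the randomness is in the spirit of [1]. Treating a non-smooth loss as smooth up to an additive error follows [7].

## 2 Problem Setting

Throughout, $n\ge2$, logarithms are natural unless marked otherwise, and $C,c_0,n_0$ denote positive absolute constants. Let $\mathcal D$ be a distribution over $[-1,1]^n\times\mathcal Y$, for instance the uniform distribution on a training set. The loss $L:\mathbb R\times\mathcal Y\to\mathbb R_+$ is convex in its first argument, and $\mathbb E[L(0,y)]<\infty$. We call $L$ a *residual loss* if $\mathcal Y=\mathbb R$ and $L(a,y)=\varphi(a-y)$.

The *modulus of smoothness* of $L$ is
$$\rho(t)=\sup_{a,y}\ \frac{L(a+t,y)+L(a-t,y)}2-L(a,y).$$
We always assume $0<\rho(1)<\infty$. For $t\ge0$, the modulus is $t$ for the absolute loss, $t/2$ for the hinge-loss, and $t^2$ for the squared loss.

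The function $\rho$ is even and convex, with $\rho(0)=0$. A second difference with step $j\tau$ is a non-negative combination of second differences with step $\tau$, of total weight $j^2$. Hence, for $s\ge1$ and $\tau>0$,
$$\rho(s\tau)\ge s\rho(\tau),\qquad \rho(t)\le\lceil |t|/\tau\rceil^2\rho(\tau)\le2(1+t^2/\tau^2)\rho(\tau).\tag{1}$$
In particular, $\rho$ is an increasing bijection of $\mathbb R_+$. If $g$ is a subgradient of $L(\cdot,y)$ at $a$, then $L(a-t,y)\ge L(a,y)-gt$, so
$$L(a+t,y)\le L(a,y)+gt+4\rho(\tau)(1+t^2/\tau^2).\tag{2}$$

Fix $B>0$. The expected loss and the *excess loss* of $\mathbf w$ are
$$F(\mathbf w)=\mathbb E_{\mathcal D}[L(\langle\mathbf w,\mathbf x\rangle,y)],\qquad \mathrm{exc}(\mathbf w)=F(\mathbf w)-\min_{\|\mathbf u\|_1\le B}F(\mathbf u).$$
The function $F$ is finite, because $L(t,y)\le2L(0,y)+2\rho(t)$. We say that $\mathbf w$ is $S$-sparse if its number of non-zero entries, $\|\mathbf w\|_0$, is at most $S$. Define
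$$\epsilon_{\rm opt}(S)=\sup_{\mathcal D}\inf_{\|\mathbf w\|_0\le S}\mathrm{exc}(\mathbf w).$$
The sampling procedure of [17] gives unbiased predictions with variance at most $B^2/S$. Taking $\tau=B/\sqrt S$ in (2) therefore yields
$$\epsilon_{\rm opt}(S)\le8\rho(B/\sqrt S).\tag{3}$$

A *chain* is a family of convex subsets of $\mathbb R^n$ that is totally ordered by inclusion. Its *path* on $\mathcal D$ consists of all $\mathbf w$ that minimize $F$ over some member of the family. For a convex $\Omega:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, any minimizer $\mathbf w$ of $F+\lambda\Omega$ also minimizes $F$ over $\{\Omega\le\Omega(\mathbf w)\}$. Every regularization path, penalized or constrained, is thus contained in the path of a chain.

A *random chain* or *random regularizer* has a law that may depend on $n,B,S$ and $L$, but not on $\mathcal D$. Some such restriction is needed, since otherwise the chain could consist of a single good sparse predictor. Say that a random chain *achieves* $\epsilon$ if, for every $\mathcal D$, with probability at least $1/2$ its path contains an $S$-sparse predictor of excess loss at most $\epsilon$. Let $\epsilon_{\rm conv}(S)$ be the infimum of the values achieved by random chains.

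## 3 A Regularizer with Guaranteed Sparsity

Let $\eta=1/\log(n+1)<1$. A *basic weight* is a variable $1+\eta\log(1+nU)$ with $U$ uniform on $[0,1]$. It takes values in $[1,2]$. Draw $2n$ independent basic weights $c_i',c_i''$, put $c_i=\min\{c'_i,c''_i\}$, and define
$$\Omega_{\mathbf c}(\mathbf w)=\frac\mu2\big(B+\|\mathbf w\|_{\mathbf c}\big)^2,\qquad \|\mathbf w\|_{\mathbf c}=\sum_ic_i|w_i|.$$

**Theorem 1** *Let $L$ and $\mathcal D$ be as in Section 2, let $\tau>0$, and set $\mu=\rho(\tau)/(\eta B^2)$. For every draw of the weights, every minimizer of $F+\Omega_{\mathbf c}$ has excess loss at most $4\rho(\tau)\log(n+1)$. If $\hat{\mathbf w}$ is a minimizer of largest support, then*
$$\mathbb E\|\hat{\mathbf w}\|_0\le10^5\,\frac{B^2}{\tau^2}+40\log\big(44\log(n+1)\big).$$

To read the theorem in terms of a budget, take $\tau=500B/\sqrt S$. If $S\ge80\log(44\log(n+1))$, the expected number of features is at most $S$, and by (1) the excess loss is $O(\rho(B/\sqrt S)\log n)$. Applying this to $S/2$ and using Markov's inequality gives
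$$\epsilon_{\rm conv}(S)\le C\rho(B/\sqrt S)\log n\qquad\text{for }S\ge160\log(44\log(n+1)).\tag{4}$$
The predictor is the exact solution of one convex problem, and it lies on the regularization path of $\|\cdot\|_{\mathbf c}$. We have made no effort to optimize constants.

**Proof of Theorem 1** Minimizers exist because $F\ge0$ is continuous and $\Omega_{\mathbf c}$ is coercive. We have $\Omega_{\mathbf c}\ge\mu B^2/2$ everywhere, and $\Omega_{\mathbf c}(\mathbf u)\le9\mu B^2/2$ when $\|\mathbf u\|_1\le B$. The excess loss of a minimizer is thus at most $4\mu B^2$, as claimed.

For the sparsity bound, view each feature $x_i$ as a vector of norm at most one in $L^2(\mathcal D)$. Consider any weights $\mathbf c\in[1,2]^n$ and any minimizer $\mathbf w$, and put $M=B+\|\mathbf w\|_{\mathbf c}$. Subgradients of a finite expectation of convex functions are expectations of measurable selections of subgradients [5]. So there is a function $g(\mathbf x,y)\in\partial L(\langle\mathbf w,\mathbf x\rangle,y)$ with $-\mathbb E[g\,\mathbf x]\in\partial\Omega_{\mathbf c}(\mathbf w)$. In particular,
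$$|\langle g,x_i\rangle|\le\mu Mc_i\quad\text{for all }i,\qquad\text{with equality if }w_i\ne0.\tag{5}$$
Minimizing the right side of (2) over $t$ and using $L\ge0$ shows that $g\in L^2(\mathcal D)$.

Let $g,M$ belong to $\hat{\mathbf w}$, and let $g'$ belong to a minimizer for the weights $\mathbf c'$. The proof rests on two lemmas. Lemma 1 shows that a feasible vector near a fixed center can nearly touch only a few random constraints. Lemma 2 shows that $g$ is near $g'$. Specifically, it gives a number $M_0$, independent of the weights, such that $M_0\le M\le4M_0$ and
$$\mathbb E\|g-g'\|^2\le448\,(\eta\mu M_0)^2B^2/\tau^2.\tag{6}$$

The set of minimizers is convex, so the support of $\hat{\mathbf w}$ is the union of all their supports and depends only on $\mathbf c$. Let $I=\{i:\hat w_i\ne0,\ c_i=c_i''\}$. By the symmetry between $\mathbf c'$ and $\mathbf c''$, we have $\mathbb E\|\hat{\mathbf w}\|_0\le2\,\mathbb E|I|$.

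Condition on $\mathbf c'$. Consider the scales $\alpha_j=(1-\eta/6)^j/(\mu M_0)$ for $0\le j\le\lceil6\log(4)/\eta\rceil$. There are at most $11/\eta$ of them, and one satisfies $1-\eta/6\le\alpha_j\mu M\le1$. For this $j$, (5) shows that both vectors $\theta=\pm\alpha_jg$ satisfy $\langle\theta,x_i\rangle\le c_i''$ for all $i$. For each $i\in I$, one of the two also satisfies $\langle\theta,x_i\rangle\ge c_i''-\eta/3$.

Apply Lemma 1 to $\mathbf c''$ with each of the centers $\pm\alpha_jg'$, over all $j$. Let $Z^*$ be the sum of the resulting variables $Z$, so that $\mathbb E[Z^*\mid\mathbf c']\le44/\eta$. Then
$$|I|\le2\left(\frac{45\,\|g-g'\|^2}{(\eta\mu M_0)^2}+10\log Z^*\right).$$
By (6) and Jensen's inequality, $\mathbb E\|\hat{\mathbf w}\|_0\le180\cdot448\,B^2/\tau^2+40\log(44/\eta)$. □

**Lemma 1** *Let $x_1,\dots,x_n$ have norm at most one in a Hilbert space, let $\theta_0$ be a fixed vector, and let $b_1,\dots,b_n$ be independent basic weights. There is a random variable $Z>0$ with $\mathbb EZ\le2$ such that, simultaneously for all $\theta$ satisfying $\langle\theta,x_i\rangle\le b_i$ for every $i$,*
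$$\big|\{i:\langle\theta,x_i\rangle\ge b_i-\eta/3\}\big|\le45\,\|\theta-\theta_0\|^2/\eta^2+10\log Z.$$

**Proof** Put $\nu=\eta/3$. For $\mathbf v\in\mathbb R^n$, let $\Phi(\mathbf v)=\prod_i\Phi_i(v_i)$, where
$$\Phi_i(v)=\begin{cases}1,& v<b_i-\nu,\\ 3/2,&|v-b_i|\le\nu,\\ 1/2,&v>b_i+\nu.\end{cases}$$
The distribution function $P$ of a basic weight satisfies $P(t+s)+1/n\le e^{s/\eta}(P(t)+1/n)$ for all $t$ and all $s\ge0$. Since $e^{2/3}<2$, it follows that
$$\mathbb P(|v-b_i|\le\nu)\le\mathbb P(v>b_i+\nu)+1/n.$$
Thus $\mathbb E\Phi_i(v)\le1+1/(2n)$, and $\mathbb E\Phi(\mathbf v)\le2$ for every fixed $\mathbf v$.

Let $G$ be a standard Gaussian vector in the span of the $x_i$. Let $G_i$ be centered Gaussians of variance $1-\|x_i\|^2$, independent of each other and of $G$. Write $\pi_\theta$ for the law of the vector $\mathbf v$ with entries $v_i=\langle\theta+\nu G,x_i\rangle+\nu G_i$, and set $Z=\mathbb E_{\mathbf v\sim\pi_{\theta_0}}\Phi(\mathbf v)$. Then $\mathbb EZ\le2$. The change-of-measure inequality $\mathbb E_\pi\log\Phi\le\mathrm{KL}(\pi\|\pi')+\log\mathbb E_{\pi'}\Phi$ gives
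$$\sum_i\mathbb E_{\pi_\theta}\log\Phi_i(v_i)\le\frac{\|\theta-\theta_0\|^2}{2\nu^2}+\log Z.\tag{7}$$

Under $\pi_\theta$, the entry $v_i$ is Gaussian with variance $\nu^2$ and mean $b_i-d_i\nu$, where $d_i\ge0$. Let $Q$ be the standard Gaussian tail function. Then $\Phi_i=3/2$ with probability $p_i=Q(d_i-1)-Q(d_i+1)$, and $\Phi_i=1/2$ with probability $Q(d_i+1)$. By log-concavity of $Q$,
$$Q(d_i+1)/Q(d_i-1)\le Q(1)/Q(-1)<1/5,$$
so the second probability is at most $p_i/4$. The $i$th term of (7) is therefore at least $p_i(\log\frac32-\frac14\log2)\ge0.23\,p_i\ge0$. If $d_i\le1$, then $p_i\ge Q(0)-Q(2)>0.47$ and the term exceeds $1/10$. Substituting into (7) proves the lemma. □

**Lemma 2** *Under the conditions of Theorem 1, there is $M_0\ge B$ such that $M_0\le M\le4M_0$ for all weights in $[1,2]^n$ and all minimizers. Moreover, (6) holds.*

**Proof** Take minimizers $\mathbf w,\mathbf w'$ for any two weight vectors $\mathbf c,\mathbf c'$, with values $M,M'$. Optimality of $\mathbf w$ gives
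$$F(\mathbf w')-F(\mathbf w)\ge-\mu M(\|\mathbf w'\|_{\mathbf c}-\|\mathbf w\|_{\mathbf c})\ge-\mu M(2M'-M).$$
Adding the same inequality with the roles exchanged gives $M^2+M'^2\le4MM'$, so $M'\le4M$. Let $M_0$ be the infimum of all possible values of $M$.

Now let $\mathbf c\le\mathbf c'$ be the random weights of the theorem. Put $r=\rho(\tau)$ and $V(\mathbf c)=\min(F+\Omega_{\mathbf c})$. At a given example, let $a,a'$ be the predictions of $\mathbf w,\mathbf w'$. By convexity and (2), for every $t$,
$$L(a,y)+g\,(a'+t-a)\le L(a'+t,y)\le L(a',y)+g't+4r+4rt^2/\tau^2.$$
Optimizing over $t$ gives
$$(g-g')^2\le\frac{16r}{\tau^2}\big(L(a',y)-L(a,y)-g\,(a'-a)+4r\big).$$
Since $-\mathbb E_{\mathcal D}[g\,\mathbf x]\in\partial\Omega_{\mathbf c}(\mathbf w)$ and $\Omega_{\mathbf c}\le\Omega_{\mathbf c'}$, we have $-\mathbb E_{\mathcal D}[g\,(a'-a)]\le\Omega_{\mathbf c'}(\mathbf w')-\Omega_{\mathbf c}(\mathbf w)$. Averaging over $\mathcal D$ therefore yields
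$$\|g-g'\|^2\le\frac{16r}{\tau^2}\big(V(\mathbf c')-V(\mathbf c)+4r\big).\tag{8}$$

Write $c_i=1+\eta\log(1+nU_i)$, where $U_i$ is the smaller of two uniform variables. The variable $2U_i-U_i^2$ is uniform and is at most $2U_i$. Using it in place of $U_i$ produces weights $\tilde{\mathbf c}$ that have the law of $\mathbf c'$ and satisfy $\tilde c_i\le c_i+\eta$. Evaluating the objective for $\tilde{\mathbf c}$ at $\mathbf w$ shows that
$$V(\tilde{\mathbf c})-V(\mathbf c)\le\tfrac\mu2M^2\big((1+\eta)^2-1\big)\le24\,\eta\mu M_0^2=24\,rM_0^2/B^2.$$
The same bound holds for $\mathbb E[V(\mathbf c')-V(\mathbf c)]$. As $M_0\ge B$, the right side of (8) has expectation at most $448\,r^2M_0^2/(\tau B)^2$, which is (6). □

## 4 Tightness over All Convex Regularizers

We now show that the factor $\log n$ cannot be removed by choosing another regularizer or another point on its path.

**Theorem 2** *Let $L$ be a residual loss, let $n\ge n_0$, and let $\log^6n\le S\le n^{1/4}$. For every random chain there is a distribution $\mathcal D$ on which, with probability at least $1-C/\log n$, every $S$-sparse predictor on the path has excess loss at least $c_0\,\rho(B/\sqrt S)\log n$. In addition, $\epsilon_{\rm opt}(S)\ge c_0\,\rho(B/\sqrt S)$.*

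Together with (3) and (4), this gives the characterization stated in the introduction.

**Corollary 1** *Under the conditions of Theorem 2, with absolute implied constants,*
$$\epsilon_{\rm opt}(S)=\Theta\big(\rho(B/\sqrt S)\big),\qquad\epsilon_{\rm conv}(S)=\Theta\big(\rho(B/\sqrt S)\log n\big).$$

The hard instances contain random groups of interchangeable noisy features, whose sizes range over $T\approx\frac14\log_2n$ powers of two. Halving all groups splits an instance into two instances with nearly the same law, since only the smallest size is lost. The average of their sparse solutions lies in any convex set that contains both, and it has less noise. A sparse solution can therefore be optimal only if this gain is offset by the $1/T$ fraction of groups lost in the split.

We use label noise to make the loss locally quadratic. The following lemma is proved in Appendix A.

**Lemma 3** *For every $W>0$ there is a bounded random variable $\zeta$ such that*
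$$H(t)=\mathbb E\Big[\frac{\varphi(\zeta+t)+\varphi(\zeta-t)}2-\varphi(\zeta)\Big]$$
*is even, convex and differentiable, $H'$ is $4\rho(W)/W^2$-Lipschitz, and $H(t)\ge\frac18\rho(W)\min\{t^2/W^2,1\}$.*

We also use two standard facts about a linear combination $X$ of independent random signs. By Jensen's inequality, deleting some of its terms cannot increase the expectation of a convex function of $X$. By the Paley–Zygmund inequality and $\mathbb EX^4\le3(\mathbb EX^2)^2$,
$$\mathbb P\big(|X|\ge\tfrac12\sqrt{\mathbb EX^2}\big)\ge3/16.\tag{9}$$

**Proof of Theorem 2** The construction has three parameters: a sparsity level $k$, a number of groups $N$, and a loss level $R>0$. We keep them general for later use. Put
$$T=\lfloor\tfrac14\log_2n\rfloor,\quad m=\lceil n^{1/4}\rceil,\quad\tau=\frac B{4\sqrt k},\quad r=\rho(\tau),\quad\Gamma=\frac R{1000}.$$
Define $W$ by $\rho(W)=R$. We require $N\le T^4$ and $\kappa:=W\sqrt N/B\le1$. Take $\zeta$ and $H$ from Lemma 3. Choose $a_0$ such that
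$$h(t)=\frac{\varphi(a_0+t)+\varphi(a_0-t)}2-\varphi(a_0)$$
satisfies $h(\tau)\ge r/2$. The function $h$ is even and convex, and $0\le h\le\rho$.

**The instances:** Fix $N$ disjoint pools of $\lfloor n/N\rfloor$ features. Independently for each pool $b$, draw $\ell_b$ uniformly from $\{0,\dots,T-1\}$, and then draw a uniform subset $A_b$ of the pool of size $2^{\ell_b}m\le\sqrt n$. We write $A$ both for $(A_1,\dots,A_N)$ and for the union of these groups. Put
$$q=\frac{\sqrt n}{\lfloor n/N\rfloor-\sqrt n}=O(N/\sqrt n).$$

Under the distribution $\mathcal D_A$, all features outside $A$ are zero. Let $\sigma_b$ and $\xi_i$ be independent random signs. An example is of one of two equally likely kinds:

- $x_i=\kappa\sigma_b$ for $i\in A_b$, and $y=\frac{\kappa B}N\sum_b\sigma_b-\zeta$;
- $x_i=\xi_i$ for $i\in A$, and $y=-a_0$.

Up to an additive constant, the expected loss equals $f_A(\mathbf w)/2$, where
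$$f_A(\mathbf w)=\mathbb EH\Big(\frac W{\sqrt N}\sum_b\sigma_bz_b\Big)+\mathbb Eh\Big(\sum_{i\in A}\xi_iw_i\Big),\qquad z_b=\frac NB\sum_{i\in A_b}w_i-1.$$
We call these the *fit term* and the *noise term*. Deleting one summand $\sigma_bz_b$ does not increase the fit term. By the Lipschitz bound on $H'$, inserting $-\sigma_b$ in its place then adds at most $2R/N$. Hence
$$\text{replacing one }z_b\text{ by }-1\text{ increases the fit term by at most }2R/N.\tag{10}$$

**Dense and sparse predictors:** Let $u_i=B/(N|A_b|)$ for $i\in A_b$, and $u_i=0$ outside $A$. Then $\|\mathbf u\|_1=B$, all $z_b$ vanish, and $\|\mathbf u\|_2^2\le B^2/(Nm)$. By (1),
$$f_A(\mathbf u)\le4\rho\big(B/\sqrt{Nm}\big).\tag{11}$$

Call $\mathbf w$ *good for* $A$ if it is $k$-sparse and $f_A(\mathbf w)<\Gamma$. A good predictor has $\frac1N\sum_bz_b^2\le\frac14$. Otherwise, (9) and Lemma 3 would make its fit term at least $\frac3{16}\cdot\frac R{128}>\Gamma$. It follows that $\sum_{i\in A}w_i\ge B/2$, and so $\sum_{i\in A}w_i^2\ge B^2/(4k)$. By (9), every good predictor satisfies
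$$\mathbb P\Big(\Big|\sum_{i\in A}\xi_iw_i\Big|\ge\tau\Big)\ge\frac3{16}.\tag{12}$$

**Splitting an instance:** Given $A$, form instances $A^1$ and $A^2$ as follows. If $\ell_b\ge1$, split $A_b$ uniformly into halves $A_b^1,A_b^2$. If $\ell_b=0$, call the pool *reset*, and let $A_b^1,A_b^2$ be fresh independent uniform subsets of size $2^{T-1}m$. Each $A^j$ has exactly the law of $A$. The number $J$ of reset pools has mean $N/T$.

Let $O^j$ be the union of the sets $A_b$ over reset pools and the sets $A_b^{3-j}$ over the other pools. Conditionally on $A^j$, any given feature lies in $O^j$ with probability at most $q$.

Suppose that $\mathbf w^j$ vanishes on $O^j$ for $j=1,2$, and let $\bar{\mathbf w}=(\mathbf w^1+\mathbf w^2)/2$. We claim that
$$f_A(\bar{\mathbf w})\le\frac{f_{A^1}(\mathbf w^1)+f_{A^2}(\mathbf w^2)}2+\frac{2RJ}N-\frac r{256}\,\mathbf 1\{\text{each }\mathbf w^j\text{ is good for }A^j\}.\tag{13}$$
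For $\bar{\mathbf w}$, the value of $z_b$ is $-1$ in reset pools and $(z_b^1+z_b^2)/2$ in the others. By convexity and (10), its fit term is at most the average of the two fit terms plus $2RJ/N$.

For the noise term, let $X^1,X^2$ be independent, with $X^j$ distributed as $\sum_{i\in A^j}\xi_iw_i^j$. The sum $\sum_{i\in A}\xi_i\bar w_i$ is distributed as $(X^1+X^2)/2$ with the terms from reset pools deleted. So the noise term of $\bar{\mathbf w}$ is at most $\mathbb Eh((X^1+X^2)/2)$. The gap
$$\frac{h(X^1)+h(X^2)}2-h\Big(\frac{X^1+X^2}2\Big)$$
is always non-negative. Suppose that $X^1$ and $X^2$ have opposite signs and, say, $|X^1|\ge|X^2|\ge\tau$. Then the subtracted term is at most $h(X^1/2)\le h(X^1)/2$, so the gap is at least $h(\tau)/2\ge r/4$. If both predictors are good, (12) shows that opposite signs with both magnitudes at least $\tau$ occur with probability at least $\frac12(\frac3{16})^2>\frac1{64}$. This proves (13).

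**Concentration along a chain:** Now set
$$k=S,\qquad N=T^4,\qquad\delta=2^{-14}r,\qquad R=T\delta.$$
By (1) we have $W\le T\tau$, so $\kappa\le T^3/(4\sqrt S)\le1$. Also $2Sq\le1/N$ for large $n$. For a set $K\subseteq\mathbb R^n$ and $s\in\{S,2S\}$, define
$$v_s(K,A)=\min\Big\{\Gamma,\ \inf_{\mathbf w\in K,\ \|\mathbf w\|_0\le s}f_A(\mathbf w)\Big\},\qquad\bar v_s(K)=\mathbb E_A\,v_s(K,A).$$

Let $A^{(b)}$ be $A$ with pool $b$ redrawn. The Efron–Stein inequality [9] bounds the variance of $v_s(K,A)$ by $\sum_b\mathbb E\big(v_s(K,A^{(b)})-v_s(K,A)\big)_+^2$. If $v_s(K,A)=\Gamma$, no increase is possible. Otherwise take $\mathbf w$ with value arbitrarily close to the infimum. If the redrawn group misses the support of $\mathbf w$, the noise term does not increase, and the fit term increases by at most $2R/N$. The probabilities of hitting the support sum over $b$ to at most $sq$. Therefore
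$$\mathrm{Var}\,v_s(K,A)\le4R^2/N+2Sq\,\Gamma^2\le5\delta^2/T^2,$$
and by Chebyshev's inequality,
$$\mathbb P\big(|v_s(K,A)-\bar v_s(K)|>\delta\big)\le5/T^2.\tag{14}$$

Fix a chain $\mathcal K$. For each $s$, the functions $v_s(K,\cdot)$ with $K\in\mathcal K$ are defined on a finite set and are totally ordered pointwise. Their closure is compact, is still totally ordered, and obeys the same variance bound. Cover $[0,\Gamma]$ by at most $T$ closed intervals of length $\delta$. Among the functions in the closure whose mean lies in a given interval, if there are any, there is a least one and a greatest one. Applying Chebyshev's inequality to these extreme functions shows that, with probability at least $1-20/T$,
$$|v_s(K,A)-\bar v_s(K)|\le2\delta\qquad\text{for all }K\in\mathcal K\text{ and }s\in\{S,2S\}.\tag{15}$$

**Doubling the sparsity helps:** We next show that every convex set $K$ satisfies
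$$\bar v_S(K)<\Gamma-\delta\quad\Longrightarrow\quad\bar v_{2S}(K)\le\bar v_S(K)-53\delta.\tag{16}$$
For each instance $A$ with $v_S(K,A)<\Gamma$, fix a good predictor $\mathbf w(A)\in K$ with $f_A(\mathbf w(A))\le v_S(K,A)+\delta$. For all other instances put $\mathbf w(A)=0$. Draw $A,A^1,A^2$ as above. With probability at least $1-15/T^2-1/4-2Sq>0$, all of the following hold:

- $v_S(K,A^1)$, $v_S(K,A^2)$ and $v_{2S}(K,A)$ are within $\delta$ of their means;
- $J\le4N/T$;
- each $\mathbf w(A^j)$ vanishes on $O^j$.

On such an outcome, both $\mathbf w(A^j)$ are good and lie in $K$. Their average lies in $K$ and is $2S$-sparse. Since $r/256=64\delta$, inequality (13) gives
$$\bar v_{2S}(K)-\delta\le v_{2S}(K,A)\le\bar v_S(K)+2\delta+8\delta-64\delta,$$
which proves (16).

**Conclusion:** Let $A$ satisfy (15). Suppose an $S$-sparse $\mathbf w$ minimizes $f_A$ over some $K\in\mathcal K$ and has $f_A(\mathbf w)\le\Gamma/2$. Then
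$$v_S(K,A)=v_{2S}(K,A)=f_A(\mathbf w).$$
By (15), $|\bar v_S(K)-\bar v_{2S}(K)|\le4\delta$, and $\bar v_S(K)\le\Gamma/2+2\delta<\Gamma-\delta$ for large $n$. This contradicts (16).

Every $S$-sparse predictor on the path therefore has $f_A>\Gamma/2$. By (11) and (1), $f_A(\mathbf u)\le16r/T^2$. So for large $n$ the excess loss of every such predictor is at least $\Gamma/5$. As $r\ge\rho(B/\sqrt S)/16$, this is at least $c_0\,\rho(B/\sqrt S)\log n$. For each fixed chain, the conclusion fails with probability at most $20/T$ over $A$. Averaging over a random chain gives a single $A$ on which it fails with probability at most $20/T$.

Finally, (12) shows that every $S$-sparse predictor, on the path or not, has $f_A\ge\min\{\Gamma,3r/32\}$. Comparing with $f_A(\mathbf u)$ proves the bound on $\epsilon_{\rm opt}(S)$. □

### 4.1 Small budgets without tuning

The condition $S\ge\log^6n$ was used to control a whole path at once. For a regularizer whose strength is fixed in advance, it can be dropped.

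**Theorem 3** *Let $L$ be a residual loss, let $n\ge n_0$, and let $1\le S\le n^{1/4}$. Let $\Omega$ be a random proper convex regularizer. Suppose that for every $\mathcal D$ a minimizer $\hat{\mathbf w}$ of $F+\Omega$ can be selected with $\mathbb E\|\hat{\mathbf w}\|_0\le S$. Then for some $\mathcal D$,*
$$\mathbb E\,\mathrm{exc}(\hat{\mathbf w})\ge c_0\min\big\{\rho(B),\ \rho(B/\sqrt S)\log n\big\}.$$

**Proof** Use the construction above with $N=1$, $k=8S$ and $R=\min\{\rho(B),2^{-14}rT\}$. Then $W\le B$, so $\kappa\le1$. Let $\hat{\mathbf w}_A$ be the solution for $\mathcal D_A$. Let $\mathbf w^0$ be the solution for a distribution with $\mathbf x=0$, so that $\mathbf w^0$ minimizes $\Omega$. Put
$$V(A)=f_A(\hat{\mathbf w}_A)+2\Omega(\hat{\mathbf w}_A)-2\Omega(\mathbf w^0)\ge0.$$
If $\mathbf w^0$ vanishes on $A$, then $V(A)\le f_A(\mathbf w^0)\le2R$ by (10).

Outside an event of probability at most $5Sq$, the vector $\mathbf w^0$ vanishes on $A$, $A^1$ and $A^2$, and each $\hat{\mathbf w}_{A^j}$ vanishes on $O^j$. In that case all three values of $V$ are at most $2R$. Let $E$ be the event that both $\hat{\mathbf w}_{A^j}$ are good. Convexity of $\Omega$ and (13) then give
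$$V(A)\le\frac{V(A^1)+V(A^2)}2+2RJ-\frac r{256}\mathbf 1_E.$$
The variable $\min\{V,2R\}$ has the same mean at $A$, $A^1$ and $A^2$. Taking expectations,
$$\frac r{256}\big(\mathbb P(E)-5Sq\big)\le\frac{2R}T+10RSq.$$
Hence $\mathbb P(E)\le1/32+O(TSq)\le1/12$ for large $n$.

By Markov's inequality, $\hat{\mathbf w}_A$ fails to be $k$-sparse with probability at most $1/8$. It follows that $\mathbb P(f_A(\hat{\mathbf w}_A)\ge\Gamma)\ge1/3$. By (11), the excess loss averaged over $\Omega$ and $A$ is at least $\Gamma/6-2\rho(B/\sqrt m)$. By (1), $\rho(B/\sqrt m)\le\min\{\rho(B)/\sqrt m,\,144r\}$, which is at most $\Gamma/24$ for large $n$. So some $A$ gives expected excess loss at least $\Gamma/12$, and the theorem follows. □

### 4.2 Deterministic regularizers without tuning

Theorem 1 needs no tuning, but it does need its random weights.

**Theorem 4** *Let $L$ be a residual loss, and let $\Omega$ be a fixed closed proper convex function that is bounded below. There is a distribution $\mathcal D$ for which $F+\Omega$ has a unique minimizer, and this minimizer either uses more than $n/2$ features or has excess loss at least $\rho(B)/128$.*

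**Proof** Take $H$ and $\zeta$ from Lemma 3 with $W=B$, and let $\mathbf u=(B/n,\dots,B/n)$. The function $\Omega(\mathbf w)+\frac12H(\|\mathbf w-\mathbf u\|_1)$ is closed and coercive, so it has a minimizer $\mathbf w^\circ$. Put $d=\|\mathbf w^\circ-\mathbf u\|_1$. By optimality there is $\mathbf a\in[-1,1]^n$ with
$$\langle\mathbf a,\mathbf w^\circ-\mathbf u\rangle=d,\qquad-\tfrac12H'(d)\,\mathbf a\in\partial\Omega(\mathbf w^\circ).$$
Thus $\mathbf w^\circ$ also minimizes $\Omega(\mathbf w)+\frac12H(\langle\mathbf a,\mathbf w-\mathbf u\rangle)$.

Let $\sigma$ be a random sign and $\mathbf e^i$ the $i$th unit vector. Under $\mathcal D$, the example is $(\sigma\mathbf a,\ \sigma\langle\mathbf a,\mathbf u\rangle-\zeta)$ with probability $1/2$. For each $i$, it is $(\sigma\mathbf e^i,\ \sigma w_i^\circ-\zeta)$ with probability $1/(2n)$. Up to a constant,
$$F(\mathbf w)=\tfrac12H(\langle\mathbf a,\mathbf w-\mathbf u\rangle)+\frac1{2n}\sum_iH(w_i-w_i^\circ).$$
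The last sum vanishes only at $\mathbf w^\circ$, which is therefore the unique minimizer of $F+\Omega$. Since $H$ is superadditive on $\mathbb R_+$,
$$F(\mathbf w^\circ)-F(\mathbf u)\ge\tfrac12(1-1/n)H(d)\ge H(d)/4.$$
If $\|\mathbf w^\circ\|_0\le n/2$, then $d\ge B/2$, and so $H(d)\ge\rho(B)/32$. □

## 5 Discussion

In the range of Corollary 1, a randomly weighted $\ell_1$-norm is an optimal convex surrogate for sparsity, up to a constant factor. It still loses a factor of $\log n$ against learning a dense predictor and then sampling from it. The sampling step of [17] therefore achieves something that no data-independent convex penalty can.

Our lower bounds assume that the loss being minimized is also the loss being evaluated, and this assumption matters. For the absolute loss, in the range of Corollary 1, excess loss $\epsilon$ requires $\Theta((B\log n/\epsilon)^2)$ features. The Huber loss of width $\epsilon$ is within $\epsilon/2$ of the absolute loss and has $\rho(t)\le t^2/(2\epsilon)$. For $\epsilon\le B$, applying Theorem 1 to it gives absolute excess loss $\epsilon$ with $O(B^2\log n/\epsilon^2)$ features in expectation. Smoothing the loss thus saves a factor of $\log n$ in the number of features, which no choice of regularizer could do.

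Several cases remain open. We have no matching lower bound for $S>n^{1/4}$, or for classification losses with binary labels. We also do not know the optimal rate for regularizers that may depend on the unlabeled features, or for deterministic regularizers with a tuned parameter.

## A Smoothing by Label Noise

**Proof of Lemma 3** Choose $a_1$ with $\varphi(a_1+W)+\varphi(a_1-W)-2\varphi(a_1)\ge\rho(W)$, and let $\zeta$ be uniform on $[a_1-2W,a_1+2W]$. The function $\psi(t)=\mathbb E\varphi(\zeta+t)$ is convex and has a locally Lipschitz derivative. Writing $\varphi'$ for the right derivative, we have almost everywhere
$$\psi''(t)=\frac{\varphi'(a_1+t+2W)-\varphi'(a_1+t-2W)}{4W}.$$
For $|t|\le W$, the numerator is at least $\varphi'(a_1+W)-\varphi'(a_1-W)\ge\rho(W)/W$. For any $a$, convexity and (1) give
$$\varphi'(a+2W)-\varphi'(a-2W)\le\frac{\varphi(a+4W)+\varphi(a-4W)-\varphi(a+2W)-\varphi(a-2W)}{2W}\le\frac{\rho(4W)}W\le\frac{16\rho(W)}W.$$
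Thus $0\le\psi''\le4\rho(W)/W^2$ almost everywhere, and $\psi''\ge\rho(W)/(4W^2)$ almost everywhere on $[-W,W]$. The same bounds hold for the second derivative of $H(t)=\frac12(\psi(t)+\psi(-t))-\psi(0)$. Since $H(0)=H'(0)=0$, integrating twice gives the lower bound on $H$ for $|t|\le W$. It extends to all $t$ because $H$ is non-decreasing in $|t|$. □
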